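# Quantum query bounds for training anomaly detectors with polynomial kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The quantum algorithms of Liu and Rebentrost and of Guo et al. for anomaly detection by kernel principal component analysis treat the linear kernel and return to the training data for every test point. We study the cost of training, that is, of producing a classical model that later scores any fixed test point without the data. Consider normalized data in dimension $d$ and the polynomial kernel of fixed degree $k$. One test point can be scored to error $\varepsilon$ with $O(1/\varepsilon)$ queries. We show that $O(d^{k/(k+1)}/\varepsilon)$ queries suffice for training when $\varepsilon\le d^{-k/2}$, whether the data are accessed by state preparation or entry by entry. For $\varepsilon\le d^{-2k}$ and at least $C\varepsilon^{-2}$ training points, we prove that this is optimal under state preparation, for every $k$, up to powers of $\log d$. In the same regime, entry access has a matching lower bound for $k=1$. For $k\ge2$ it has the lower bound $\widetilde\Omega(d^{k/(k+2)}/\varepsilon)$, which leaves a gap. All bounds count queries, not gates.

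## I. Introduction

An anomaly detector learns what normal data look like and then scores new points against them [1]. A standard detector is based on kernel principal component analysis (ADKPCA) [2]. It is usually trained once and applied many times, and much of its strength comes from nonlinear kernels.

Liu and Rebentrost [3] gave a quantum ADKPCA algorithm for data supplied by state-preparation unitaries, and suggested polynomial kernels as an extension. Guo et al. [4] used amplitude estimation [5] to treat data supplied entry by entry. For the linear kernel and entries of order one, their algorithm scores one point to error $\varepsilon_0$ with $O(d^6/\varepsilon_0^3)$ queries. Neither algorithm produces a model that can be reused without the data.

Several later works do output a classical description. Yu et al. [6] estimate the mean and covariance entry by entry. Cornelissen, Hamoudi and Jerbi [7] give near-optimal multivariate mean estimation when one query returns a whole point, which takes $d$ entry queries. Van Apeldoorn et al. [8] estimate the entries of a $D$-dimensional density matrix with $\widetilde O(\sqrt D/\varepsilon)$ state preparations, and prove a matching Frobenius-norm lower bound at high precision. The exponent $1/2$ for the linear kernel is therefore to be expected from [8]. For degree $k$, however, the feature space has dimension $d^k$, and their bound becomes $\widetilde O(d^{k/2}/\varepsilon)$. We know of no earlier training bound sublinear in $d$ for $k\ge2$, and of no lower bound whose exponent grows with $k$.

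In this paper we show that, at high precision and under state preparation, the right exponent is $k/(k+1)$. Table I summarizes the results. For the problem of Guo et al., they give $O(d^2/\varepsilon_0)$ queries for one point. They give $\widetilde\Theta(d^{5/2}/\varepsilon_0)$ queries for training, when $\varepsilon_0\le1$ and there are at least $Cd^4/\varepsilon_0^2$ training points.

**Table I.** Queries needed for training. Upper bounds assume $\varepsilon\le d^{-k/2}$. Lower bounds assume $\varepsilon\le d^{-2k}$ and at least $C\varepsilon^{-2}$ training points, and omit powers of $\log d$.

| Access | Kernel | Upper bound | Lower bound |
|---|---|---|---|
| state | any $k\ge1$ | $d^{k/(k+1)}/\varepsilon$ | $d^{k/(k+1)}/\varepsilon$ |
| entry | $k=1$ | $d^{1/2}/\varepsilon$ | $d^{1/2}/\varepsilon$ |
| entry | $k\ge2$ | $d^{k/(k+1)}/\varepsilon$ | $d^{k/(k+2)}/\varepsilon$ |

The algorithm combines Jordan's gradient method [9] with state conversion [10,11]. It balances the cost of holding many copies of a point against the cost of using them, as in Ambainis's walk [12]. The exponent $k/(k+1)$ also occurs there and in the $k$-sum lower bound [13], although we use no reduction to those problems. Our lower bound uses a negative-weight adversary operator [14] in the Fourier basis of the input, as in [15]. Its commutators are Kikuchi matrices [16]. The final step is an interpolation argument in the spirit of [17].

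Sec. II reviews ADKPCA and the input models. Sec. III gives the algorithm and its complexity. Sec. IV proves the lower bounds, and Sec. V concludes. Two lemmas are proved in Appendices A and B.

## II. Review of ADKPCA and the input models

Throughout, $k\ge1$ is fixed. Implied constants and the letter $C$ depend only on $k$.

### A. ADKPCA with a polynomial kernel

The data set $X$ consists of $M\ge2$ points $x^1,\dots,x^M$ in the unit ball of $\mathbb R^d$. The kernel $\langle x,z\rangle^k$ has feature map $\phi(x)=x^{\otimes k}$. Put

$$
\mu=\frac1M\sum_i\phi(x^i),\qquad V=\frac1M\sum_i\phi(x^i)\phi(x^i)^T,\qquad \Sigma=\frac{M}{M-1}(V-\mu\mu^T).
$$

For a test point $z$ in the unit ball, let $u=\phi(z)-\mu$. The proximity measure is

$$
f(z)=\rho\,|u|^2-u^T\Sigma u. \tag{1}
$$

The usual definition [3,4] has $\rho=1$. We allow any known $\rho\in[0,1]$ in order to cover rescaling. If the raw entries lie in $[-1,1]$ and we divide them by $\sqrt d$, the raw score is $d^{2k}f$ with $\rho=d^{-k}$. A raw error $\varepsilon_0$ then corresponds to $\varepsilon=\varepsilon_0d^{-2k}$, so $\varepsilon\le d^{-2k}$ means $\varepsilon_0\le1$.

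### B. Input models and tasks

Data have finite precision, so there are finitely many possible inputs. Controlled queries are allowed.

*Entry access* [4]. We have $|x^i_j|\le d^{-1/2}$ and the oracle $O_X|i,j,w\rangle=|i,j,w\oplus x^i_j\rangle$.

*State access* [3]. The points are unit vectors $|x\rangle=\sum_{j=1}^dx_j|j\rangle$. Put

$$
y_x=\frac{|0\rangle+|x\rangle}{\sqrt2},\qquad R_X=\sum_i|i\rangle\langle i|\otimes\big(2y_{x^i}y_{x^i}^T-I\big).
$$

The oracle $R_X$ maps $|i\rangle|0\rangle$ to $|i\rangle|x^i\rangle$, so it is a state-preparation unitary. Conversely, any controlled preparation unitary and its inverse implement $R_X$ with two calls.

An *$\varepsilon$-training algorithm* outputs a classical description of a function $\widehat f$ such that, for each fixed $z$,

$$
\Pr\big[|\widehat f(z)-f(z)|\le\varepsilon\big]\ge2/3 .
$$

Scoring one given point is cheaper than training. The score is a fixed polynomial in $|\phi(z)|^2$ and the five numbers

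$$
\phi(z)^T\mu,\quad |\mu|^2,\quad \phi(z)^TV\phi(z),\quad \phi(z)^TV\mu,\quad \mu^TV\mu .
$$

Each of the five is an average, over at most three training points, of a product of at most $2k$ inner products. It is thus an amplitude of a circuit with $O(1)$ queries. Amplitude estimation [5] gives $f(z)$ with $O(1/\varepsilon)$ queries in either model.

## III. A quantum training algorithm

**Theorem 1.** *For $0<\varepsilon\le d^{-k/2}$, there is an $\varepsilon$-training algorithm making $O(d^{k/(k+1)}/\varepsilon)$ queries, in either input model.*

### A. Algorithm

With entry access, two queries and a controlled rotation prepare the unit vector with coordinates $x_j$ and $(1/d-x_j^2)^{1/2}$, for $j=1,\dots,d$. We use this padded vector to define $y_x$ and $R_X$. In both models we then have unit vectors $y_i=y_{x^i}\in\mathbb R^D$ with $D\le2d+1$, and $R_X$ costs $O(1)$ queries. Define

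$$
\Lambda_X=\frac1M\sum_i(y_iy_i^T)^{\otimes k}.
$$

This matrix contains $2^{-k}V$ and $2^{-k}\mu$ as disjoint blocks. The second block lies in the column indexed by $(0,\dots,0)$. Let $\eta=c_0\varepsilon$ for a small constant $c_0\le1$, and let $\tau=2^{k-1}/\eta$.

***Step 1.*** *Prepare a phase state.* Let $\gamma$ be the standard Gaussian density on real $D^k\times D^k$ matrices $\xi$. Prepare, within distance $0.01$, the state

$$
\Psi_X(\xi)=\gamma(\xi)^{1/2}\,e^{i\tau\langle\xi,\Lambda_X\rangle}.
$$

***Step 2.*** *Read out the model.* Measure in the Fourier basis and divide by $\tau$. For the exact state, the result is $\Lambda_X$ plus independent Gaussian noise of standard deviation $1/(2\tau)$ in each entry. We store

$$
\widehat\mu=\mu+\eta e,\qquad \widehat V=V+\eta E,
$$

where $e$ and $E$ have independent standard Gaussian entries.

***Step 3.*** *Score a point classically.* With $\widehat u=\phi(z)-\widehat\mu$, return

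$$
\widehat f(z)=\rho\big(|\widehat u|^2-\eta^2d^k\big)-\frac M{M-1}\Big[\widehat u^T\widehat V\widehat u-\big(\widehat u^T\widehat\mu+\eta^2d^k\big)^2\Big].
$$

### B. Complexity analysis

Only Step 1 queries the data. We implement it with the following form of the state-conversion theorem [10,11], proved in Appendix A.

**Lemma 1.** *Let $R_X$ be Hermitian unitaries and $\Psi_X$ unit vectors, indexed by a finite set. Suppose that, for all $X,X'$,*

$$
1-\langle\Psi_X|\Psi_{X'}\rangle=\langle\alpha_X|(R_X-R_{X'})\otimes I|\beta_{X'}\rangle,\qquad |\alpha_X|^2+|\beta_X|^2\le W .
$$

*Then $T$ queries prepare $\Psi_X$, together with a fixed ancillary state, within distance $2\sqrt{W/T}$.*

**(i) One training point.** Let $H=(\xi+\xi^T)/2$, $F(y)=\langle y^{\otimes k}|H|y^{\otimes k}\rangle$ and $P_y=yy^T$. Note that $\mathbb E_\xi F(y)^2=1$.

Say that a function of $(y,y')$ has *cost* at most $w$ if it equals

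$$
\langle\alpha_y|(P_y-P_{y'})\otimes I|\beta_{y'}\rangle
$$

for $\xi$-dependent vectors with $\mathbb E_\xi(|\alpha_y|^2+|\beta_y|^2)\le w$ for every $y$. Costs add, by taking direct sums. We show that $F(y)-F(y')$ has cost $O(\ell)$, where

$$
\ell=\max\{k,\lceil D^{k/(k+1)}\rceil\}.
$$

On $\ell$ registers, let $K$ be the average of $H$ over all ordered choices of $k$ distinct registers. Then

$$
Ky^{\otimes\ell}=F(y)y^{\otimes\ell}+r_y,\qquad r_y\perp y^{\otimes\ell}.
$$

Put $c=\langle y,y'\rangle$. Evaluating $\langle y^{\otimes\ell}|K|y'^{\otimes\ell}\rangle$ from both sides gives

$$
F(y)-F(y')=(1-c^\ell)\big(F(y)-F(y')\big)+\langle y^{\otimes\ell}|r_{y'}\rangle-\langle r_y|y'^{\otimes\ell}\rangle. \tag{2}
$$

For the first term, $1-c=\sqrt2\,\langle y|P_y-P_{y'}|0\rangle$. Hence

$$
1-c^\ell=\sqrt2\sum_{s=0}^{\ell-1}\big\langle y\otimes y^{\otimes s}\big|(P_y-P_{y'})\otimes I\big|0\otimes y'^{\otimes s}\big\rangle .
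$$

Absorbing $F(y)$ into the left vectors, or $F(y')$ into the right ones, shows that this term has cost $O(\ell)$.

For the second term, write $r_{y'}$ as the orthogonal sum of the vectors

$$
r_s=\big(P_{y'}^{\otimes(s-1)}\otimes(I-P_{y'})\otimes I\big)r_{y'},\qquad s=1,\dots,\ell .
$$

On register $s$, the projector $P_y$ fixes $y^{\otimes\ell}$ and $P_{y'}$ annihilates $r_s$. Therefore

$$
\langle y^{\otimes\ell}|r_{y'}\rangle=\sum_s\langle y^{\otimes\ell}|(P_y-P_{y'})^{(s)}|r_s\rangle,
$$

which has cost at most $\ell+\max_y\mathbb E|r_y|^2$. The third term of (2) is symmetric to the second.

It remains to bound $r_y$. Expand

$$
Hy^{\otimes k}=\sum_{A\subseteq[k]}h_A\otimes y^{\otimes([k]\setminus A)},\qquad h_A\in(y^\perp)^{\otimes A}.
$$

Each coordinate of $h_A$ in an orthonormal basis has variance at most one, so $\mathbb E|h_A|^2\le D^{|A|}$. In $Ky^{\otimes\ell}$, the vector $h_A$ is placed on each of the $\binom\ell{|A|}$ sets of registers with equal weight. Different sets give orthogonal vectors. The contribution of $A$ therefore has squared norm at most $|h_A|^2/\binom\ell{|A|}$. Summing over nonempty $A$,

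$$
\mathbb E|r_y|^2\le C\sum_{s=1}^k(D/\ell)^s=O(\ell).
$$

**(ii) The whole data set.** Put $F_X=\langle\xi,\Lambda_X\rangle=M^{-1}\sum_iF(y_i)$. Let $\alpha_X=M^{-1/2}\sum_i|i\rangle\alpha_{y_i}$, and define $\beta_X$ in the same way. Then

$$
F_X-F_{X'}=\tfrac12\langle\alpha_X|(R_X-R_{X'})\otimes I|\beta_{X'}\rangle .
$$

Moreover,

$$
1-\langle\Psi_X|\Psi_{X'}\rangle=i\tau\,\mathbb E_\xi\int_0^1(F_X-F_{X'})\,e^{-is\tau F_X}e^{is\tau F_{X'}}\,ds .
$$

Regard $\sqrt\tau\,e^{is\tau F_X}\alpha_X$ and $\frac i2\sqrt\tau\,e^{is\tau F_X}\beta_X$ as square-integrable functions of $(\xi,s)$. They satisfy Lemma 1 with $W=O(\tau\ell)$. Since there are finitely many inputs, all vectors can be taken in a finite-dimensional space. Step 1 thus takes $O(\tau\ell)=O(d^{k/(k+1)}/\varepsilon)$ queries.

**(iii) The error.** We have $|u|\le2$, $|\mu|\le1$, $V\succeq0$, $\operatorname{tr}V\le1$ and $\eta^2d^k\le1$. Consider the errors in Step 3 as estimates of $|u|^2$, $u^T\mu$ and $u^TVu$. They consist of the following terms:

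- Terms linear in $\eta e$, with standard deviation $O(\eta)$.
- The term $\eta^2(|e|^2-d^k)$, with standard deviation $\sqrt2\,\eta^2d^{k/2}=O(\eta)$.
- The nonnegative term $\eta^2e^TVe$, with mean at most $\eta^2$.
- The term $\eta\,\widehat u^TE\widehat u$. Given $e$, it has standard deviation $\eta|\widehat u|^2$, and $\mathbb E|\widehat u|^2\le5$.

By Markov's inequality, $|\widehat f(z)-f(z)|\le C\eta\le\varepsilon$ with probability at least $0.9$. The error in Step 1 changes this probability by at most $0.02$. This proves Theorem 1. ∎

## IV. Lower bounds

Define

$$
L=\begin{cases}d^{k/(k+1)}&\text{for state access},\\ d^{1/2}&\text{for entry access and }k=1,\\ d^{k/(k+2)}&\text{for entry access and }k\ge2.\end{cases}
$$

**Theorem 2.** *Let $d\ge C$, $0<\varepsilon\le d^{-2k}$ and $M\ge C\varepsilon^{-2}$. There is an explicit list of at most $d^{2k-1}$ test points with the following property. Any algorithm that estimates each of their scores within $\varepsilon$, each with probability at least $2/3$, makes*

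$$
\Omega\!\left(\frac{L}{\varepsilon\log^{k+2}d}\right)
$$

*queries. In particular, this holds for every $\varepsilon$-training algorithm.*

The list is known in advance. The bound therefore also covers algorithms that keep a quantum model, or that continue to query the data while scoring.

### A. Construction

***Step 1.*** *The training data.* Let $p=2k-1$, and let $m$ be the largest power of two not exceeding $d/(2k)$. Put $m_0=d-pm$ and $n=m^p$. Both $m$ and $m_0$ are $\Theta(d)$.

Split $[pm]$ into $p$ blocks of size $m$. Below, $S$ ranges over the $n$ sets containing one index from each block. For $g\in\mathbb R^n$ and $\omega\in\{\pm1\}^{pm}$, put

$$
G_g(\omega)=n^{-1/2}\sum_Sg_S\prod_{j\in S}\omega_j .
$$

Define $h$ by

$$
(2k)!\,m_0\,d^{-2k}h=200\,\varepsilon .
$$

Then $h=\Theta(\varepsilon n)=O(1/d)$.

The data set with parameter $g$ consists of $M$ independent points

$$
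x=s\,(\omega,1,\dots,1)/\sqrt d .
$$

Here $s$ is a uniform sign, and $\omega$ independently has density $1+hG_g$ relative to the uniform distribution. If $h\max|G_g|>1/2$, we take $\omega$ uniform instead. These points are valid in both input models.

***Step 2.*** *The test points.* Let $\zeta_r$, for $r\in[m]^p$, be the concatenation of rows $r_1,\dots,r_p$ of an $m\times m$ Hadamard matrix. The list is

$$
z_r=(\zeta_r,1,\dots,1)/\sqrt d .
$$

The map $g\mapsto(G_g(\zeta_r))_r$ is orthogonal.

Suppose $h\max|G_g|\le1/2$. We compute the scores with population moments in place of sample moments.

For odd $k$, the population mean $\mu$ is zero because of $s$. For even $k$ we have $k<p$, so $\mu$ is the same as for uniform $\omega$. In both cases $\mu$ is independent of $g$, and $\mu^T\phi(x)$ is the same for all possible training points $x$. The only part of (1) that depends on $g$ is therefore $-\mathbb E\langle z_r,x\rangle^{2k}$.

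In $(m_0+\langle\zeta_r,\omega\rangle)^{2k}$, the coefficient of $\prod_{j\in S}\omega_j$ is $(2k)!\,m_0\prod_{j\in S}(\zeta_r)_j$. Indeed, $2k-1$ of the factors must supply the indices in $S$, and the remaining one must supply $m_0$. The population score is thus

$$
f_g(z_r)=f_0(z_r)-200\,\varepsilon\,G_g(\zeta_r). \tag{3}
$$

We use (3) as the definition of $f_g$ for all $g$.

The sample moments $\mu$ and $V$ have mean squared Euclidean error at most $1/M$. The score is Lipschitz in them, and the factor $M/(M-1)$ changes it by $O(1/M)$. For $M\ge C\varepsilon^{-2}$, each actual score is therefore within $\varepsilon$ of (3) with probability at least $0.99$.

***Step 3.*** *An operator that changes the distribution and nearly commutes with the oracle.* Let $\mathcal H=L^2(\{\pm1\}^{pm})$ with the uniform probability measure. Write $\mathbf 1$ for the constant function and $Y_j$ for multiplication by $\omega_j$. For a family of operators $(A_j)_{j\in[pm]}$, define

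$$
\|(A_j)\|_*=\begin{cases}\big\|d^{-1}\sum_jA_j^\dagger A_j\big\|^{1/2}&\text{for state access},\\ \max_j\|A_j\|&\text{for entry access}.\end{cases}
$$

Put $\delta(\Gamma)=\|([\Gamma,Y_j])\|_*$.

**Lemma 2.** *Let $g$ be standard Gaussian. With probability $1-o(1)$ as $d\to\infty$, there is a real antisymmetric operator $\Gamma_g$ on $\mathcal H$ such that*

$$
\Gamma_g\mathbf 1=G_g,\qquad \|\Gamma_g\|=O(\sqrt d),\qquad \delta(\Gamma_g)\le\delta_0:=\frac{C\log^{k+2}d}{L}.
$$

The proof is in Appendix B. Call $g$ *good* if such an operator exists and $\max|G_g|\le2\sqrt d$. Each $G_g(\omega)$ is standard Gaussian, so a union bound shows that $g$ is good with probability $1-o(1)$.

### B. Complexity analysis

Fix an algorithm as in Theorem 2 that makes $T$ queries. Let $\mathcal E_g$ be the event that at least half of its $n$ outputs are within $2\varepsilon$ of (3). For $g,g'\in\mathbb R^n$, put $g_t=g\cos t+g'\sin t$. Let $q(t)$ be the probability of $\mathcal E_g$ when the data have parameter $g_t$.

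**(i) The function $q$ is large at zero and exponentially small further away.** If $g$ is good, each output is within $2\varepsilon$ of (3) with probability at least $0.65$ at $t=0$. Hence $q(0)\ge0.3$.

Now let $g,g'$ be independent standard Gaussians, and let $t\in[1/2,1]$. Conditionally on $g_t$, the output is independent of $g$. Under the same conditioning, the numbers $f_g(z_r)$ are independent Gaussians of standard deviation $200\,\varepsilon\sin t$. Each lies in a given interval of length $4\varepsilon$ with probability at most $0.02$. Therefore

$$
\mathbb E\,q(t)\le2^n(0.02)^{n/2}\le e^{-n}.
$$

Put $J=\lfloor n/5\rfloor$ and $t_a=\frac12+\frac a{2J}$ for $a=1,\dots,J$. By Markov's inequality, we can fix good $g$ and $g'$ such that

$$
q(0)\ge0.3,\qquad q(t_a)\le2Je^{-n}\quad\text{for all }a. \tag{4}
$$

**(ii) The function $q$ has an analytic extension of slow growth.** Let $O$ be the oracle for one training point, controlled on registers that hold $\omega$ and $s$. It is Hermitian and unitary. We first show that

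$$
\|[O,\Gamma]\|\le3\,\delta(\Gamma)\quad\text{for real antisymmetric }\Gamma. \tag{5}
$$

For entry access, $O$ is a direct sum over $j$. Each block is either independent of $\omega$ or of the form $A+sY_jB$, where $A,B$ act on the answer register and $\|B\|\le1$. This gives (5).

For state access, $O=2\mathcal Y\mathcal Y^\dagger-I$, where $\mathcal Y$ is the isometry that appends $y_x$. The operator $\mathcal D=\mathcal Y\Gamma-\Gamma\mathcal Y$ has norm $\delta(\Gamma)/\sqrt2$, and

$$
[\mathcal Y\mathcal Y^\dagger,\Gamma]=\mathcal D\mathcal Y^\dagger+\mathcal Y\mathcal D^\dagger .
$$

This again gives (5).

For complex $t$ in a neighbourhood of the disc $|t|\le3$, we have $h\max|G_{g_t}|=O(d^{-1/2})\le1/2$. Let $\Delta_t$ be multiplication by $(1+hG_{g_t})^{1/2}$, and set

$$
v_t=\Delta_t\mathbf 1,\qquad Z_t=\frac h2\,\Delta_t^{-1}\big(\Gamma_{g'}\cos t-\Gamma_g\sin t\big)\Delta_t^{-1}.
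$$

These are analytic in $t$, and $\dot v_t=Z_tv_t$. We have $\|Z_t\|=O(1)$. Since $O$ commutes with $\Delta_t$, (5) gives $\|[O,Z_t]\|\le Ch\delta_0$.

Solve $\dot W_t=Z_tW_t$ with $W_0=I$. Then $W_tv_0=v_t$, and $W_t^{\pm1}$ have norm $O(1)$ on the disc. For real $t$, the operator $Z_t$ is real antisymmetric, so $W_t$ is unitary. The operator $O_t=W_t^{-1}OW_t$ has derivative $W_t^{-1}[O,Z_t]W_t$. Thus

$$
\|O_t\|\le1+Ch\delta_0\qquad(|t|\le3).
$$

For real $t$, purify the random data by giving each training point a register in the state $v_t$ and a sign qubit in uniform superposition. Then $q(t)$ is the expectation, in this state, of a product of $2T$ oracle calls and of contractions on the algorithm's own registers.

Conjugate this product by $W_t^{\otimes M}$. The initial state becomes independent of $t$, and each oracle call becomes $\sum_i|i\rangle\langle i|\otimes O_t^{(i)}$. This operator is block diagonal, so its norm is $\|O_t\|$ regardless of $M$. The resulting expression is analytic in $t$, and

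$$
|q(t)|\le\exp(CTh\delta_0)\qquad(|t|\le3). \tag{6}
$$

**(iii) Interpolation.** Interpolate $q$ at $t_1,\dots,t_J$. At zero, the absolute values of the Lagrange coefficients sum to at most

$$
\sum_{a=1}^J\frac{(2J)^{J-1}}{(a-1)!\,(J-a)!}=\frac{(4J)^{J-1}}{(J-1)!}\le(4e)^J .
$$

By Hermite's formula, the interpolation error at zero is

$$
\frac1{2\pi i}\oint_{|t|=3}\frac{q(t)}{t}\prod_a\frac{-t_a}{t-t_a}\,dt .
$$

Each factor in the product has modulus at most $1/2$. Combining (4) and (6),

$$
0.3\le2J(4e)^Je^{-n}+2^{-J}\exp(CTh\delta_0).
$$

The first term tends to zero because $(4e)^{1/5}<e^{1/2}$. Hence $Th\delta_0=\Omega(n)$. Since $h=\Theta(\varepsilon n)$, we obtain $T=\Omega(1/(\varepsilon\delta_0))$. This proves Theorem 2. ∎

## V. Conclusion

With a polynomial kernel of fixed degree $k$, one ADKPCA score takes $O(1/\varepsilon)$ queries. Training under state access takes $\widetilde\Theta(d^{k/(k+1)}/\varepsilon)$ queries, provided $\varepsilon\le d^{-2k}$ and $M\ge C\varepsilon^{-2}$. In this regime, the entry-access problem of Guo et al. is also settled for their linear kernel, up to logarithms.

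For entry access and $k\ge2$, we have not determined the exponent. It lies between $k/(k+2)$ and $k/(k+1)$. It is therefore always below the exponent $1$ of reading whole points, and tends to $1$ as $k$ grows. The gap arises because an entry query may select the worst coordinate $j$, whereas a state query averages over coordinates. The complexity at lower precision and the gate cost of Theorem 1 also remain open.

## Appendix A: Proof of Lemma 1

This is the argument of Belovs and Yolcu [11]. We omit identity factors.

Put $\alpha'_X=R_X\alpha_X$ and $\mathcal D=I-R_XR_{X'}$. The hypothesis and its adjoint give

$$
1-\langle\Psi_X|\Psi_{X'}\rangle=\langle\alpha'_X|\mathcal D|\beta_{X'}\rangle=\langle\beta_X|\mathcal D|\alpha'_{X'}\rangle .
$$

Define

$$
v_X=\tfrac12(\alpha'_X+\beta_X)\oplus\tfrac12R_X(\alpha'_X-\beta_X).
$$

Then $|v_X|^2\le W$. Since $R_X\mathcal DR_{X'}=-\mathcal D$, we get

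$$
\langle v_X|\mathcal D|v_{X'}\rangle=1-\langle\Psi_X|\Psi_{X'}\rangle .
$$

The families $|0\rangle\oplus R_Xv_X$ and $\Psi_X\oplus v_X$ therefore have the same Gram matrix. A unitary $\mathcal U$, independent of $X$, maps the first family to the second.

Start from $T^{-1/2}\big(\sum_{t=1}^T|t\rangle|0\rangle\oplus v_X\big)$. In round $t$, query the second summand, then apply $\mathcal U$ to that summand together with slot $t$. After $T$ rounds the vector is $T^{-1/2}\big(\sum_t|t\rangle\Psi_X\oplus v_X\big)$. Omitting $v_X$ from the initial and final vectors causes an error of at most $2\sqrt{W/T}$. ∎

## Appendix B: Proof of Lemma 2

We will use two properties of $\|\cdot\|_*$:

$$
\|(A_j)\|_*\le\max_j\|A_j\|,\qquad \|(BA_jB')\|_*\le\|B\|\,\|(A_j)\|_*\,\|B'\| .
$$

We also use $|g|\le2\sqrt n$, which holds with probability $1-o(1)$.

**1. A signed multiplication operator.** Use the orthonormal basis $|U\rangle=\prod_{j\in U}\omega_j$ of $\mathcal H$, and let $N|U\rangle=|U|\,|U\rangle$. Define

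$$
B_S|U\rangle=\operatorname{sgn}\big(|U\triangle S|-|U|\big)\,|U\triangle S\rangle,\qquad B=n^{-1/2}\sum_Sg_SB_S .
$$

Then $B$ is real antisymmetric, $B\mathbf 1=G_g$, and $\|B\|\le|g|$.

The sign is positive exactly when $|U\cap S|\le k-1$. It follows that $[B_S,Y_j]|U\rangle$ vanishes unless

$$
j\in S\quad\text{and}\quad|U\cap(S\setminus\{j\})|=k-1. \tag{B1}
$$

When (B1) holds, it equals $\pm2\,|U\triangle(S\setminus\{j\})\rangle$. So $[B_S,Y_j]$ is symmetric and commutes with $N$. Its square is diagonal, with entry $4$ where (B1) holds and $0$ elsewhere.

If $k=1$, then $\|[B,Y_j]\|=2|g_j|/\sqrt m$. With probability $1-o(1)$, all these norms are $O(\sqrt{\log d/d})$, and $\Gamma_g=B$ proves the lemma. From now on let $k\ge2$.

**2. Damping high degrees.** Put $Q=e^{-N/L}$ and $K=QBQ$. Then $K\mathbf 1=e^{-p/L}G_g$, and

$$
[K,Y_j]=A_j+E_jK+KE'_j, \tag{B2}
$$

where

$$
A_j=Q[B,Y_j]Q,\qquad E_j=[Q,Y_j]Q^{-1},\qquad E'_j=Q^{-1}[Q,Y_j].
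$$

Since $Y_j$ changes $N$ by one, $\|E_j\|,\|E'_j\|\le2/L$.

Write $A_j=\sum_{S\ni j}g_SA_{j,S}$. For given $U$ and $j$, at most $C|U|^{k-1}m^{k-1}$ sets $S$ satisfy (B1). Hence

$$
\Big\|\sum_SA_{j,S}^2\Big\|\le\frac{Cm^{k-1}}{n}\max_{\nu\ge0}\nu^{k-1}e^{-4\nu/L}\le\sigma^2:=\frac{CL^{k-1}}{d^k}.
$$

We next use the pairing argument familiar from noncommutative Khintchine inequalities (cf. [18]). Wick's formula writes $\mathbb EA_j^{2\nu}$ as a sum over $(2\nu-1)!!$ pairings. Each term is a product of $2\nu$ operators, tensored with identities:

- At the first occurrence of an index, the column $\sum_S|S\rangle\otimes A_{j,S}$ creates an auxiliary register.
- At its second occurrence, the row $\sum_S\langle S|\otimes A_{j,S}$ removes that register.

Each factor has norm at most $\sigma$. Thus $\|\mathbb EA_j^{2\nu}\|\le(2\nu-1)!!\,\sigma^{2\nu}$, and summing the exponential series gives

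$$
\mathbb E\exp\big(A_j^2/4\sigma^2\big)\preceq\sqrt2\,I. \tag{B3}
$$

We claim that, with probability $1-o(1)$,

$$
\|(A_j)\|_*\le C\log d/L. \tag{B4}
$$

*State access.* For $j$ in one block, the $A_j$ involve disjoint sets of the $g_S$, so they are independent. Independent random Hermitian matrices $H_j$ satisfy [19, Lemma 3.4]

$$
\mathbb E\operatorname{tr}\exp\Big(\sum_jH_j\Big)\le\operatorname{tr}\exp\Big(\sum_j\log\mathbb Ee^{H_j}\Big).
$$

For $H_j=A_j^2/4\sigma^2$, (B3) bounds the right side by $2^{pm+m/2}\le2^d$. By Markov's inequality, the sum of the $A_j^2$ over each block has norm at most $8\sigma^2d$ with probability $1-o(1)$. So $\|(A_j)\|_*=O(\sigma)$. Here $d^k=L^{k+1}$, which gives $\sigma=O(1/L)$.

*Entry access.* Each $A_j$ commutes with $N$. Put $N_0=\lceil kL\ln d\rceil$. The subspace $N\le N_0$ has dimension at most $(d+1)^{N_0}$. Take the trace of (B3) on this subspace, and apply Markov's inequality and a union bound over $j$. With probability $1-o(1)$, all the $A_j$ have norm at most $C\sigma\sqrt L\log d$ there. Here $d^k=L^{k+2}$, which gives $\sigma\sqrt L=O(1/L)$. On the subspace $N>N_0$,

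$$
\|A_j\|\le2d^{-2k}\|B\|=O(1/d).
$$

This proves (B4) in both models.

**3. Truncating the spectrum.** The last two terms of (B2) involve $K$ itself, whose norm may be large. We absorb them into resolvents. Put

$$
r=\lceil\ln d\rceil,\qquad b=2(4r+1)^{p/2},\qquad \beta=3b,
$$

and define

$$
\psi(t)=\frac{t}{1+(t/\beta)^{2r}}=-\frac{\beta^2}{2r}\sum_{w^{2r}=-1}\frac{w^2}{t-\beta w},\qquad \Gamma'=-i\,\psi(iK).
$$

The operator $\Gamma'$ is real antisymmetric, and $\|\Gamma'\|\le\beta$.

Every pole $\beta w$ is at distance at least $\beta/r$ from the real axis. The resolvent $\mathcal R=(iK-\beta w)^{-1}$ therefore satisfies $\|\mathcal R\|\le r/\beta$ and $\|K\mathcal R\|\le2r$. From $[\mathcal R,Y_j]=-i\mathcal R[K,Y_j]\mathcal R$ and (B2),

$$
\delta(\mathcal R)\le\frac{r^2}{\beta^2}\Big(\|(A_j)\|_*+\frac{8\beta}L\Big).
$$

Summing over the $2r$ poles and using (B4),

$$
\delta(\Gamma')\le\frac{Cr^2(\log d+\beta)}{L}=O\!\left(\frac{\log^{k+2}d}{L}\right).
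$$

**4. Correcting the action on $\mathbf 1$.** Let $G_+$ be $G_g$ with each coefficient replaced by its absolute value. In the basis $|U\rangle$, the entries of $K$ are bounded in modulus by those of multiplication by $G_+$.

Bonami's inequality [20, Theorem 9.21] states that $\|G\|_\nu\le(\nu-1)^{p/2}\|G\|_2$ for $\nu\ge2$ and polynomials $G$ of degree at most $p$ on the cube. Since $\|G_+\|_2\le2$,

$$
|K^{2r+1}\mathbf 1|\le\|G_+\|_{4r+2}^{2r+1}\le b^{2r+1}.
$$

For real $t$ we have $|t-\psi(t)|\le|t|^{2r+1}/\beta^{2r}$. Hence

$$
|(K-\Gamma')\mathbf 1|\le b\,3^{-2r}\le b/d^2 .
$$

The real vector $v=G_g-e^{p/L}\Gamma'\mathbf 1$ is therefore of norm $O(1/d)$. It is orthogonal to $\mathbf 1$, because $G_g$ has mean zero and $\Gamma'$ is antisymmetric. Set

$$
\Gamma_g=e^{p/L}\Gamma'+|v\rangle\langle\mathbf 1|-|\mathbf 1\rangle\langle v| .
$$

This operator is real antisymmetric and maps $\mathbf 1$ to $G_g$. Its norm is $O(\beta)=O(\sqrt d)$, and

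$$
\delta(\Gamma_g)\le e^{p/L}\delta(\Gamma')+2|v|\le\delta_0 . \qquad ∎
$$
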